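# Jointly chance-constrained multi-agent MILPs: Decentralized solutions with a risk ratio independent of the number of agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Mixed Integer Linear Programs (MILPs) in which many agents share resources and the probability that any agent violates its local constraints must not exceed ε. The uncertainty is known through samples. Existing decentralized schemes certify feasibility, but their cost can be that of a design with risk of order ε/m, where m is the number of agents. We give a price-based algorithm that, for every distribution, is feasible with high confidence and competes with the optimum at risk almost ηε/h. Here η is a relative allowance on nonnegative costs and resources, added to the usual tightening, and h depends only on the size of one agent. When the number of resources is part of the input, improving the ratio h/η by more than an additive 2 is NP-hard. Suppose next that agents have bounded dimension and that the uncertainty enters affinely and is either Gaussian or made of independent symmetric log-concave components. We then bring the ratio arbitrarily close to one in polynomial time, comparing with the optimum under a slightly amplified disturbance. The proof rests on a dimension-free approximation theorem for maxima of linear forms under such distributions.

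**Keywords:** Multi-agent MILP, joint chance constraints, decentralized optimization, approximation schemes.

## 1. Introduction

Large populations of prosumers or vehicles can be coordinated by pricing their shared resources, so that each agent solves only its own small MILP. After a suitable tightening of the resources, this produces feasible and nearly optimal solutions (Vujanic et al. (2016); Falsone et al. (2019); Camisa et al. (2022)).

Falsone et al. (2020) brought uncertainty into this framework. They impose the local constraints on every point of a data-set, and prove that the decentralized solution satisfies a joint chance constraint if the data-set is large enough. Their theorem does not compare its cost with the chance-constrained optimum, and the two can be far apart. The prescribed data-set grows with the number m of agents, so every agent is protected against events of probability about ε/m. Yet an event that harms all agents together, such as a heat wave, counts only once in a joint chance constraint.

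Splitting ε through Boole's inequality, the standard decomposition of such a constraint (Nemirovski and Shapiro (2006); see also Frick et al. (2019); Sundarsingh et al. (2026)), has the same defect when applied agent by agent. Optimal discarding of samples avoids it (Campi and Garatti (2011)), but is a combinatorial problem involving all agents. The performance bounds of Mohajerin Esfahani et al. (2015) concern the exact sampled optimum and need Slater and regularity conditions. The closest approximation result is that of Xie and Ahmed (2020), who trade risk against cost in continuous covering problems by scaling a relaxed solution. Scaling is not available for general mixed-integer agents.

We determine how closely a scalable method can approach the joint chance-constrained optimum. There are three results.

**Arbitrary uncertainty:** pricing the data points along with the resources gives a solution of risk ε that competes with the optimum at risk almost ηε/h (Theorem 1). We call h/η the *risk ratio*. The comparison allows a fraction η of cost and resources, besides the usual tightening. The ratio does not depend on the number of agents, the number of resources or the distribution.

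**Combinatorial complexity:** a ratio below h/η − 2 is NP-hard to attain when the number of resources is not fixed (Theorem 2). Thus the allowance η cannot be removed, nor can the exponential dependence of h on the number of integer variables of one agent.

**Log-concave uncertainty:** the barrier disappears for affine disturbances that are Gaussian or have independent symmetric log-concave components, if the optimum used for comparison faces a disturbance amplified by 1 + γ. For agents of bounded dimension and any fixed γ, η ∈ (0,1), the ratio 1/(1−γ) is attained in polynomial time (Theorem 3). Every constraint may involve all the components, so the agents' risks can be strongly correlated. The degree of the polynomial is very large, and this result is a complexity statement rather than a practical method.

## 2. Jointly chance-constrained multi-agent MILP

Agent $i=1,\dots,m$ chooses $x_i$ in a nonempty set $X_i$, consisting of the points of $\mathbb R^{n_{c,i}}\times\mathbb Z^{n_{d,i}}$ in a bounded rational polyhedron. Let $n_i=n_{c,i}+n_{d,i}$ and $n=\sum_i n_i$. The uncertain local constraints are

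$$X_i(\delta)=\{x_i\in X_i:\ D_i(\delta)x_i\le d_i(\delta)\},$$

where $D_i(\delta)$ has at most $k_u$ rows. For a finite set $S$ of uncertainty instances we write $X_i(S)=X_i\cap\bigcap_{\delta\in S}X_i(\delta)$.

The cost $c_i(x_i)\in\mathbb R$ and the consumption $a_i(x_i)\in\mathbb R^p$ are affine and nonnegative on $X_i$. Nonnegativity can always be arranged by adding constants, and relative allowances then refer to the shifted quantities. Set $c(x)=\sum_i c_i(x_i)$ and $a(x)=\sum_i a_i(x_i)$.

A decision $x$ *violates* $\delta$ if $x_i\notin X_i(\delta)$ for some $i$. Its risk $V(x)$ is the probability of this event under $\mathbb P$. The Chance-Constrained Program is

$$J_{\mathbb P}(\varepsilon,b)=\min\Big\{c(x):\ x\in\prod_i X_i,\ \ a(x)\le b,\ \ V(x)\le\varepsilon\Big\}.\tag{CCP}$$

A minimum over the empty set is $+\infty$. Otherwise the minimum is attained, because $V$ is lower semicontinuous by Fatou's lemma.

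The law $\mathbb P$ is unknown, and independent samples $\delta^{(1)},\dots,\delta^{(N)}$ are available. We assume measurability throughout. Samples are treated as exact in probabilistic statements and as rational input in complexity statements.

**Example.** Let $x_i\in\{0,1\}$ have cost $x_i$ and constraint $x_i\ge\delta$, where $\delta\in\{0,1\}$ equals one with probability $2\varepsilon/m$. The optimum at risk $2\varepsilon/m$ is zero. The bound of Falsone et al. (2020) requires $N\ge 5m\ln 2/\varepsilon$. With probability at least $1-2^{-10}$ the data then contain $\delta=1$, and the cost is $m$. Any splitting of ε among the agents costs at least $m/2$.

Two quantities enter our guarantees. The first is the tightening $\rho\in\mathbb R^p$. Following the rule of Falsone et al. (2020), $[\rho]_j$ is the sum of the $p$ largest ranges $\max_{X_i}[a_i]_j-\min_{X_i}[a_i]_j$, or of all of them if $m<p$. For $\eta\in(0,1)$ we set

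$$b_\eta=(1-\eta)(b-\rho).$$

The second is a *local support number*. This is an integer $h\ge1$ such that, for every agent $i$, finite set $S$ and linear function $\ell$, some $S'\subseteq S$ satisfies

$$|S'|\le h,\qquad \min_{X_i(S')}\ell=\min_{X_i(S)}\ell.\tag{1}$$

One can always take

$$h=\max_i\,(n_{c,i}+1)2^{n_{d,i}}.\tag{2}$$

Indeed, if finitely many convex sets have no common point in $\mathbb R^{n_c}\times\mathbb Z^{n_d}$, then the same holds for some subfamily of at most $(n_c+1)2^{n_d}$ sets (Averkov and Weismantel (2012)). It suffices to apply this to the polyhedra defining $X_i(\delta)$, $\delta\in S$, each intersected with $\{\ell<\min_{X_i(S)}\ell\}$. Calafiore et al. (2012) use this argument for an entire sampled program, whereas we need it for one agent at a time.

If only $d_i$ is uncertain, one can also take $h=k_u$, by keeping the worst instance for each row.

## 3. Decentralized solution with feasibility and performance guarantees

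We add a second kind of price to the usual resource prices. Let

$$Y_i=\big\{(x_i,v_i)\in X_i\times\{0,1\}^N:\ [v_i]_k=0\ \Rightarrow\ x_i\in X_i(\delta^{(k)})\big\}.$$

Given weights on its cost, on the resources and on the data points, agent $i$ solves

$$\min_{(x_i,v_i)\in Y_i}\ \lambda_0c_i(x_i)+\lambda^\top a_i(x_i)+\pi_i^\top v_i\tag{3}$$

and reports $c_i(x_i)$, $a_i(x_i)$ and $v_i$. From these reports a central unit selects one set of data points that all agents may ignore. The selection uses threshold rounding, as in Hochbaum (1982) and Lin and Vitter (1992). Property (1) makes this rounding valid for arbitrary mixed-integer agents.

The input $I_0$ below lists points discarded in advance. It is empty until Section 5.

---

**Algorithm 1** Decentralized pricing of resources and data points

Input: $\varepsilon,\gamma,\eta$, the data, and $I_0\subseteq\{1,\dots,N\}$.

1. Set $B=\frac{\eta}{h}\big((1-\gamma/4)\varepsilon N-|I_0|\big)$.
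2. Minimize $c(x)$ over $(x_i,v_i)\in\operatorname{conv}Y_i$ and $z\in\mathbb R^N$, subject to
$$a(x)\le b_\eta,\qquad v_i\le z\ \ (i=1,\dots,m),\qquad \sum_{k\notin I_0}z_k\le B.$$
Stop without output if this program is infeasible.
3. Broadcast $S=\{\delta^{(k)}:\ k\notin I_0,\ z_k\le\eta/h\}$.
4. Minimize $c(x)$ over $x_i\in\operatorname{conv}X_i(S)$ subject to $a(x)\le b-\rho$.
5. Express each $x_i$ as a convex combination of points of $X_i(S)$. Solve step 4 again over the weights of these points, obtaining a basic optimal solution.
6. Each agent adopts its cheapest point of positive weight.

---

By the equivalence of optimization and separation (Grötschel et al. (1988)), steps 2, 4 and 5 require polynomial time and polynomially many local optimizations over $Y_i$ or $X_i(S)$.

If the $n_i$ are bounded, these local optimizations are polynomial too. Any $M$ linear inequalities in $\mathbb R^{n_i}$ have at most $(M+1)^{n_i}$ patterns of satisfaction, which can be listed by linear programming. To solve (3), one imposes for each pattern the data points that it satisfies, and applies the algorithm of Lenstra (1983).

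**Lemma 1** *If step 2 is feasible, Algorithm 1 returns $x\in\prod_iX_i$ that satisfies $a(x)\le b$ and violates at most $(1-\gamma/4)\varepsilon N$ data points.*

*If some $x^\circ\in\prod_iX_i$ satisfies $a(x^\circ)\le b_\eta$ and violates at most $B$ data points outside $I_0$, then step 2 is feasible and $c(x)\le c(x^\circ)/(1-\eta)$.*

**Proof** Let $(\bar x,\bar v,z)$ solve step 2. Since $z\ge0$, step 3 discards at most $|I_0|+Bh/\eta=(1-\gamma/4)\varepsilon N$ indices.

Fix $i$, and write $(\bar x_i,\bar v_i)$ as the mean of a finitely supported random point $(\tilde x,\tilde v)$ of $Y_i$. For each retained index $k$,

$$\Pr\{\tilde x\notin X_i(\delta^{(k)})\}\le[\bar v_i]_k\le\eta/h.$$

Given a linear $\ell$, choose $S'$ as in (1). Then $\tilde x\in X_i(S')$ with probability at least $1-\eta$. Hence $X_i(S)\neq\emptyset$ and

$$\ell(\bar x_i)\ge(1-\eta)\min_{X_i(S)}\ell+\eta\min_{X_i}\ell .$$

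This holds for every $\ell$, so the separation theorem gives

$$\bar x_i\in(1-\eta)\operatorname{conv}X_i(S)+\eta\operatorname{conv}X_i .$$

Write $\bar x_i=(1-\eta)y_i+\eta y_i'$ accordingly. Nonnegativity yields $a(y)\le b-\rho$ and $c(y)\le c(\bar x)/(1-\eta)$. Thus step 4 is feasible, with value at most $c(\bar x)/(1-\eta)$.

The basic solution in step 5 has at most $m+p$ positive weights, so at most $p$ agents use more than one point. Step 6 therefore raises the consumption by at most $\rho$, and it does not raise the cost.

Finally, $x^\circ$ is feasible for step 2, with $v_i$ the indicator of its local violations and $z=\max_iv_i$. Hence $c(\bar x)\le c(x^\circ)$. ■

**Theorem 1** *Let $\varepsilon,\beta,\gamma,\eta\in(0,1)$ and*

$$N\ge\frac{64}{\gamma^2\varepsilon}\Big[n\ln(2Nk_u+1)+\frac h\eta\ln\frac8\beta\Big].\tag{4}$$

*For every $\mathbb P$, the following holds with confidence at least $1-\beta$. Any output of Algorithm 1 satisfies $a(x)\le b$ and $V(x)\le\varepsilon$. With $I_0=\emptyset$, the algorithm returns an output with*

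$$c(x)\le\frac1{1-\eta}\,J_{\mathbb P}\Big((1-\gamma)\frac{\eta\varepsilon}{h},\ b_\eta\Big)\tag{5}$$

*whenever the right-hand side is finite.*

**Proof** As in Falsone et al. (2020), feasibility follows from a bound that is uniform in $x$. Let $\hat V(x)$ be the fraction of data points violated by $x$. By the pattern count above, decisions induce at most $(2Nk_u+1)^n$ violation patterns on $2N$ points. The relative difference bound (Alamo et al., 2009, Theorem 5) gives

$$\mathbb P^N\big\{\exists x:\ V(x)-\hat V(x)>s\sqrt{V(x)}\big\}\le4(2Nk_u+1)^ne^{-Ns^2/4}.$$

For $s=\gamma\sqrt\varepsilon/4$ this is at most $\beta/2$. With confidence $1-\beta/2$ we therefore have

$$\hat V(x)\le(1-\gamma/4)\varepsilon\ \Longrightarrow\ V(x)\le\varepsilon\qquad\text{for all }x,\tag{6}$$

and Lemma 1 gives feasibility.

By Chernoff's inequality, an event of probability at most $u$ has empirical frequency above $u+s$ with probability at most

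$$\exp\Big(-\frac{Ns^2}{2(u+s)}\Big).\tag{7}$$

Let $x^\circ$ attain the minimum in (5). Take $u=(1-\gamma)\eta\varepsilon/h$ and $s=3\gamma\eta\varepsilon/(4h)$, so that $(u+s)N=B$. By (4) and (7), $x^\circ$ violates more than $B$ data points with probability at most $\beta/8$. Otherwise Lemma 1 gives (5). ■

## 4. Optimality of the risk ratio

To separate computation from sampling, let $\mathbb P$ be uniform on an explicit list. Say that an algorithm *attains the risk ratio* $\Gamma\ge1$ if it finds a feasible point of (CCP) whenever $J_{\mathbb P}(\varepsilon/\Gamma,b_\eta)<\infty$. By Lemma 1, Algorithm 1 run on the list with $\gamma=0$ attains $\Gamma=h/\eta$.

**Theorem 2** *Fix $n_c\ge1$, $n_d\ge0$ and $\eta\in(0,1)$, and let $h=n_c2^{n_d}$. Consider agents with $n_c$ continuous variables, $n_d$ binary variables and $h$ uncertain constraints, in which only the right-hand sides are uncertain. Let $m$, $p$ and $\varepsilon$ be part of the input.*

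*Attaining a fixed ratio $\Gamma<h/\eta-2$ is NP-hard. Under the Unique Games Conjecture, the same holds for $\Gamma<h/\eta-1$.*

For these agents $h$ is a local support number, and it is at least half of (2).

**Proof** Let $r=\lceil h/\eta\rceil-1$, so that $r\ge h>\eta r$. A vertex cover of an $r$-uniform hypergraph is a set of vertices meeting every edge. For $r\ge3$, approximating its minimum size within any constant below $r-1$ is NP-hard (Dinur et al. (2005)). Under the Unique Games Conjecture this holds for $r\ge2$ and any constant below $r$ (Khot and Regev (2008)). Since $r\ge h/\eta-1$, it suffices to turn a risk ratio $\Gamma$ into a $\Gamma$-approximation of vertex cover.

Given a hypergraph with $q$ vertices and $p$ edges, let $\delta$ be uniform on the unit vectors $e_1,\dots,e_q$. Set $M=\lceil(p+1)/(h-\eta r)\rceil$. Each edge is a resource of capacity $rM-1$. Order its vertices cyclically, and create $M$ agents for each of the $r$ windows of $h$ consecutive vertices.

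Each agent has zero cost and chooses $y\in\{0,1\}^{n_d}$ and $u\in\mathbb R^{n_c}$ with $u\ge0$ and $\sum_lu_l\le1$. It consumes $1-\sum_lu_l$ units of the resource of its edge. Match the vertices $w$ of its window bijectively with the pairs $(l,y^\circ)\in\{1,\dots,n_c\}\times\{0,1\}^{n_d}$, and impose

$$u_l\le\|y-y^\circ\|_1+1-\delta_w .$$

This constraint is linear for binary $y$. It fails exactly when $\delta=e_w$, $y=y^\circ$ and $u_l>0$.

Suppose that there is a cover of size $s$. Every agent whose window meets the cover picks one such vertex, and sets $y=y^\circ$ and $u_l=1$ for the matching pair. All other agents set $u=0$. The risk is at most $s/q$. Each vertex of an edge lies in $h$ of its windows, so each resource has consumption at most

$$(r-h)M\le(1-\eta)(rM-1-p).$$

As $[\rho]_j\le p$, this shows that $J_{\mathbb P}(s/q,b_\eta)<\infty$.

Conversely, if $a(x)\le b$, then every edge has an agent with $u\neq0$. That agent violates $e_w$ for a vertex $w$ of the edge. The violated vertices therefore form a cover of size $qV(x)$.

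Run the algorithm with $\varepsilon=\Gamma s/q$ for every positive integer $s<q/\Gamma$. The smallest of the covers found and the full vertex set is a $\Gamma$-approximation. ■

## 5. An approximation scheme under log-concave uncertainty

In this section we make the following assumption.

**Assumption 1** *The maps $D_i$ and $d_i$ are affine in $\delta\in\mathbb R^q$. Moreover $\delta=\bar\delta+\xi$, where $\bar\delta$ is constant and $\xi$ either is centered Gaussian or has independent, symmetric, log-concave components.*

Uniform, triangular and Laplace components are all allowed. The dimension $q$ is unrestricted, and neither $\bar\delta$ nor the law of $\xi$ needs to be known. Let $\mathbb P_\gamma$ be the law of $\bar\delta+(1+\gamma)\xi$.

Every uncertain row has the form $g(x_i)^\top\delta\le t(x_i)$ with $g$ affine, so $g(x_i)$ lies in the span of $n_i+1$ known vectors. Let $\mathcal G$ consist of these vectors, over all rows and agents, together with $e_1,\dots,e_q$. Call an open half-space *$K$-simple* if its normal is a linear combination of at most $K$ elements of $\mathcal G$. A zero normal is allowed.

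---

**Algorithm 2** Pricing after removal of a simple event

1. List all sets $I_0$ that index the data lying in a union of at most $K$ half-spaces, each of them $K$-simple.
2. Run Algorithm 1 for each $I_0$ and return the cheapest output, if any.

---

For fixed $K$, the list has size $(|\mathcal G|N)^{O(K^2)}$ and is computed in polynomial time by linear programming. Unlike Algorithm 1, this procedure requires the agents to disclose $\mathcal G$.

**Theorem 3** *For all $\gamma,\eta\in(0,1)$ and $\bar n$ there is $K=K(\gamma,\eta,\bar n)$ with the following property. Suppose that Assumption 1 holds, that $n_i\le\bar n$ for all $i$, that $\varepsilon\le1/4$, and that $N$ satisfies (4) with $h=2^{\bar n}$.*

*Then Algorithm 2 runs in polynomial time. With confidence at least $1-\beta$, any output satisfies $a(x)\le b$ and $V(x)\le\varepsilon$, and the algorithm returns an output with*

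$$c(x)\le\frac1{1-\eta}\,J_{\mathbb P_\gamma}\big((1-\gamma)\varepsilon,\ b_\eta\big)\tag{8}$$

*whenever the right-hand side is finite.*

We will show that almost all the risk of an optimal decision lies in a bounded number of simple half-spaces, however many agents there are. Algorithm 1 then multiplies only the small remainder by $h/\eta$. The key is the following result.

**Proposition 1** *For all $\gamma,\zeta\in(0,1)$ there is $K_0(\gamma,\zeta)$ with the following property. Let $\xi$ be as in Assumption 1, let $T\subset\mathbb R^q$ be finite with $0\in T$, and suppose that $f(\xi)=\max_{g\in T}g^\top\xi$ satisfies $\mathbb P\{f\le1\}\ge3/4$. Then*

$$\mathbb P\{|f-\hat f|>\gamma\}\le\zeta$$

*for some maximum $\hat f$ of at most $K_0$ affine functions. Each of their slopes is a linear combination of at most $K_0$ elements of $T\cup\{e_1,\dots,e_q\}$.*

The Gaussian case is due to De et al. (2024), and Step 3 below follows their use of majorizing measures. Their argument needs $T$ to be covered by boundedly many small Euclidean balls. This already fails for uniform variables on $[-1,1]$ and $T=\{0,e_1,\dots,e_q\}$. Steps 1 and 2 overcome the difficulty by passing to a suitable part of $\operatorname{conv}T$. Step 1 is in the spirit of the junta theorem of Friedgut (1998), with log-concavity in place of hypercontractivity.

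We use the following facts. Here $|\cdot|$ is the Euclidean norm, $C,c>0$ are absolute constants, $Z$ is a standard Gaussian vector, and $\xi$ has independent symmetric log-concave components of variance one.

* **(F1)** For closed sets $A,A'$ and $\lambda\in(0,1)$, we have $\mathbb P\{\xi\in(1-\lambda)A+\lambda A'\}\ge\mathbb P\{\xi\in A\}^{1-\lambda}\,\mathbb P\{\xi\in A'\}^\lambda$. For $g\ne0$, the density of $g^\top\xi$ is at most $1/|g|$. See Prékopa (1971) and Lovász and Vempala (2007).

* **(F2)** Let $\phi$ be Lipschitz, with $|\nabla\phi|\le L_2$ and $\|\nabla\phi\|_\infty\le L_\infty$ almost everywhere. Then
$$\mathbb P\{|\phi(\xi)-\mathbb E\phi(\xi)|>t\}\le2\exp\big(-c\min\{t^2/L_2^2,\ t/L_\infty\}\big).$$
This is the inequality of Bobkov and Ledoux (1997) for products of measures with bounded Poincaré constant. It applies by Bobkov (1999). For $Z$, the term $t/L_\infty$ can be omitted.

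* **(F3)** For a finite set $Q$, let $W(Q)=\mathbb E\max_{s\in Q}s^\top Z$. If the points of $Q$ are at mutual distance at least $r$, then $W(Q)\ge cr\sqrt{\ln|Q|}$. Moreover, every finite $Q$ has partitions $\mathcal A_l$, $l\ge0$, into at most $2^{2^l}$ cells, such that
$$\sum_{l\ge0}2^{l/2}\operatorname{diam}A_l(s)\le C\,W(Q)\qquad(s\in Q),$$
where $A_l(s)$ is the cell of $\mathcal A_l$ containing $s$. These are Sudakov's inequality and the majorizing measure theorem (Talagrand (2014)).

**Proof of Proposition 1** Consider first independent components. After deleting null components and rescaling, we may assume that they have variance one.

For $0\neq g\in T$, symmetry and (F1) give $1/4\le\mathbb P\{0\le g^\top\xi\le1\}\le1/|g|$. Hence $|g|\le4$ on $\bar T=\operatorname{conv}T$. By (F2) and $\mathbb P\{f\le1\}\ge3/4$, we have $\mathbb Ef\le C_0$ for an absolute constant $C_0$. Let $C_1=C(C_0+1)$, with $C$ from (F3).

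We fix the parameters in the following order, using only $\gamma$ and $\zeta$. First choose an integer $w\ge1$ with

$$c\gamma^2w^2/(64C_1^2)\ge\ln(32/\zeta),$$

and set $r=C_12^{-w/2}/w$. Next choose an integer $\nu\ge2$ with $cr\sqrt{\ln\nu}>C_0+1$. Finally choose $\kappa>0$ so small that $c\gamma/(8\kappa)\ge2^w\ln(32/\zeta)$ and

$$W(Q)\le\mathbb E\max_{s\in Q}s^\top\xi+1\tag{9}$$

for every set $Q$ of at most $\nu$ vectors with $|s|\le4$ and $\|s\|_\infty\le\kappa$.

To see that (9) can be achieved, replace the maximum by $\theta^{-1}\ln\sum_se^{\theta s^\top\xi}$ with $\theta=4\ln\nu$. This changes it by at most $1/4$. Now exchange the components of $\xi$ for Gaussian ones, one at a time. The first two moments agree and the third absolute moments are uniformly bounded. By Taylor's formula, the expectation changes in total by

$$O\Big(\theta^2\sum_j\max_{s\in Q}|s_j|^3\Big)=O(\theta^2\nu\kappa),$$

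which is at most $1/2$ for small $\kappa$.

*Step 1: few coordinates need large coefficients.* Let $\tau=\gamma/64$ and define

$$L_y(g)=g^\top y-\tau|g|^2,\qquad G(y)=\arg\max_{g\in\bar T}L_y(g).$$

The map $G$ is continuous, and $G(y)^\top y\ge f(y)-16\tau=f(y)-\gamma/4$.

The set $U=\{u:f(u)\le1,\ f(-u)\le1\}$ has probability at least $1/2$. Put $\lambda=\tau\kappa^2/12$, and let $y'=(1-\lambda)y+\lambda u$ with $u\in U$. Then $L_{y'}=(1-\lambda)L_y+\lambda L_u$. Strong concavity of $L_{y'}$ and optimality of $G(y)$ for $L_y$ give

$$\begin{aligned}\tau|G(y')-G(y)|^2&\le L_{y'}(G(y'))-L_{y'}(G(y))\\&\le\lambda\big[L_u(G(y'))-L_u(G(y))\big]\le\lambda(2+16\tau)\le3\lambda .\end{aligned}$$

Thus $|G(y')-G(y)|\le\kappa/2$.

Let $\alpha_j=\mathbb P\{|G_j(\xi)|\ge\kappa\}$. Applying (F1) to $\{|G_j|\ge\kappa\}$ and $U$, we obtain

$$\mathbb P\{|G_j(\xi)|\ge\kappa/2\}\ge\tfrac12\alpha_j^{1-\lambda}.$$

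At most $64/\kappa^2$ coordinates of $G(\xi)$ have modulus at least $\kappa/2$. Summing over $j$ therefore yields

$$\sum_j\alpha_j^{1-\lambda}\le128/\kappa^2 .$$

Choose $\alpha>0$ with $128\alpha^\lambda/\kappa^2=\zeta/4$, and let $H=\{j:\alpha_j>\alpha\}$. Then $|H|\le128/(\kappa^2\alpha)$ and $\sum_{j\notin H}\alpha_j\le\zeta/4$. Define

$$T'=\{g\in\bar T:\ |g_j|\le\kappa\text{ for all }j\notin H\},\qquad f'(\xi)=\max_{g\in T'}g^\top\xi .$$

With probability at least $1-\zeta/4$ we have $G(\xi)\in T'$, and then $f-\gamma/4\le f'\le f$.

*Step 2: the remaining coefficients have a bounded net.* Let $\Pi$ set the coordinates in $H$ to zero. Averaging over $\xi_H$ and using Jensen's inequality gives

$$\mathbb E\max_{s\in\Pi T'}s^\top\xi\le\mathbb Ef'\le C_0 .$$

By (9), every subset $Q$ of $\Pi T'$ with at most $\nu$ points has $W(Q)\le C_0+1$. By Sudakov's inequality, $\Pi T'$ cannot contain $\nu$ points at mutual distance at least $r$.

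Take a maximal subset $Q$ of $\Pi T'$ with this separation. Then $|Q|<\nu$, so $W(Q)\le C_0+1$, and every point of $\Pi T'$ is within distance $r$ of $Q$.

*Step 3: replacing small fluctuations by their means.* Apply (F3) to $Q$. For each $s\in Q$ there is $l<w$ with $2^{l/2}\operatorname{diam}A_l(s)\le C_1/w$. Choose one such cell for each $s$, and let $\mathcal C$ be the set of chosen cells, each recorded with its level. Then $|\mathcal C|<\nu$, and at most $2^{2^l}$ members have level $l$.

For $A\in\mathcal C$, fix $s_A\in A$ and define

$$T_A=\{g\in T':\operatorname{dist}(\Pi g,A)\le r\},\qquad \phi_A(\xi)=\max_{g\in T_A}(g-s_A)^\top\xi .$$

The sets $T_A$ cover $T'$, so $f'=\max_A(s_A^\top\xi+\phi_A)$. Let $\psi_A(\xi_H)=\mathbb E[\phi_A\mid\xi_H]$.

Suppose that $A$ has level $l$, and fix $\xi_H$. As a function of the other coordinates, $\phi_A$ satisfies (F2) with $L_2=2C_12^{-l/2}/w$ and $L_\infty=2\kappa$. Our choices of $w$ and $\kappa$ give

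$$\mathbb P\{|\phi_A-\psi_A|>\gamma/4\}\le2(\zeta/32)^{2^l}.$$

The sum of these probabilities over $\mathcal C$ is at most $2\sum_l(\zeta/16)^{2^l}\le\zeta/4$. Outside an event of that probability, $f'$ is within $\gamma/4$ of

$$\max_{A\in\mathcal C}\big(s_A^\top\xi+\psi_A(\xi_H)\big).\tag{10}$$

*Step 4: passing to affine functions.* Each $\psi_A$ is convex and 4-Lipschitz on $\mathbb R^H$. The vector $\xi_H$ lies in the ball of radius $2\sqrt{|H|/\zeta}$ with probability at least $1-\zeta/4$. On this ball, $\psi_A$ is within $\gamma/4$ of the maximum of its supporting affine functions at the points of a $\gamma/32$-net. The size of the net is bounded in terms of $\gamma$ and $\zeta$.

Next write $s_A=\Pi g_A$ with $g_A\in\bar T$. By Maurey's sampling argument, some average $\tilde g_A$ of $M$ elements of $T$ is within $4/\sqrt M$ of $g_A$. For $M=\lceil1024\nu/(\gamma^2\zeta)\rceil$, Chebyshev's inequality shows that

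$$|(s_A-\Pi\tilde g_A)^\top\xi|\le\gamma/4\quad\text{for all }A\in\mathcal C$$

with probability at least $1-\zeta/4$.

Making these two replacements in (10) defines $\hat f$. Each slope is a combination of at most $M$ elements of $T$ and the vectors $e_j$, $j\in H$. We have made four errors of at most $\gamma/4$, each outside an event of probability at most $\zeta/4$. This proves the case of independent components.

If $\xi=\Sigma^{1/2}Z$ is Gaussian, apply the argument to $Z$ and $\Sigma^{1/2}T$, with $H=\emptyset$ and $T'=\bar T$. The bound on individual coefficients served only for (9) and (F2), and for $Z$ neither needs it. The slopes are then combinations of elements of $\Sigma^{1/2}T$ alone, so $\hat f$ has the required form as a function of $\xi$. ■

**Proof of Theorem 3** By (2), $h=2^{\bar n}$ is a local support number. The running time was discussed above. With confidence $1-\beta/2$ the implication (6) holds, and by Lemma 1 every output of every call to Algorithm 1 is then feasible.

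Let $x^\circ$ attain the minimum in (8), and write its uncertain rows as $g^\top\xi\le t$. Rows with $g^\top\xi=0$ almost surely hold almost surely and can be ignored. All other rows have $t>0$, by symmetry and $\varepsilon\le1/4$. Let $T$ consist of $0$ and the vectors $g/t$, and define $f$ as in Proposition 1. Up to a null set, $x^\circ$ violates $\delta$ exactly when $f>1$. Moreover,

$$\mathbb P\{f>1/(1+\gamma)\}\le(1-\gamma)\varepsilon.\tag{11}$$

Define $\varepsilon_0$ by $2(2\varepsilon_0)^{\gamma/2}=(1-\gamma)\eta/h$.

*Case $\varepsilon\le\varepsilon_0$.* For a log-concave vector, a closed symmetric convex set $U$ and $s\ge1$, we have $\mathbb P\{\xi\notin sU\}\le\mathbb P\{\xi\notin U\}^{(s+1)/2}$ (Guédon (1999)). Take $s=1+\gamma$ and $U=\{u:\max(f(u),f(-u))\le1/(1+\gamma)\}$. Then (11) gives

$$V(x^\circ)\le(2\varepsilon)^{1+\gamma/2}\le(1-\gamma)\eta\varepsilon/h .$$

The proof of Theorem 1 shows that the call with $I_0=\emptyset$ achieves (8), except with probability $\beta/8$.

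*Case $\varepsilon>\varepsilon_0$.* Set

$$\zeta=\frac{\gamma\eta\varepsilon}{8h},\qquad K=(\bar n+1)\,K_0\Big(\frac\gamma4,\ \frac{\gamma\eta\varepsilon_0}{8h}\Big).$$

Proposition 1 provides $\hat f$ with $\mathbb P\{|f-\hat f|>\gamma/4\}\le\zeta$. The set

$$E=\{\delta:\hat f(\delta-\bar\delta)>1-\gamma/4\}$$

does not depend on the data, and is a union of at most $K$ half-spaces, each $K$-simple. Since $1-\gamma/2\ge1/(1+\gamma)$, we obtain from (11) that

$$\mathbb P(E)\le(1-\gamma)\varepsilon+\zeta\le(1-7\gamma/8)\varepsilon,\qquad \mathbb P\{\delta\notin E,\ f>1\}\le\zeta .$$

Apply (7) to these two events, with $s=3\gamma\varepsilon/8$ and $s=\zeta$ respectively. By (4), the following holds except with probability $\beta/4$. The set $I_0=\{k:\delta^{(k)}\in E\}$ has at most $(1-\gamma/2)\varepsilon N$ elements, and $x^\circ$ violates at most $2\zeta N$ data points outside it.

This $I_0$ is listed by Algorithm 2, and its budget satisfies

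$$B\ge\frac\eta h\cdot\frac{\gamma\varepsilon N}4=2\zeta N .$$

Lemma 1 now gives (8). ■

**Remark.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the amplification nor log-concavity can be dropped from Theorem 3. Take $\eta=1/8$, $\gamma=1/2$ and $\varepsilon=1/4$. Repeat the construction of Section 4 with $h=1$ and $r=7$, giving each agent one binary variable $u$ and the constraint $u\delta_w\le t$.

Let the $\delta_w$ be independent standard Gaussians, with $t>0$ chosen so that $1/(16s)\le\mathbb P\{\delta_w>t\}\le1/(8s)$. A cover of size $s$ then has risk at most $1/8$. A feasible decision of risk at most $1/4$ gives a cover of size at most $16s\ln(4/3)<5s$. Guarantee (8) with $\mathbb P$ in place of $\mathbb P_\gamma$ would thus approximate vertex cover within $5<r-1$.

For log-concavity, use the same argument with $t=1/2$ and independent symmetric variables in $\{-1,0,1\}$. Amplification has no effect on these constraints.

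## 6. Conclusions

A joint chance constraint over many mixed-integer agents can be handled by prices, with a risk ratio that does not grow with the population. For arbitrary distributions and an unrestricted number of resources, the best polynomial-time ratio at allowance η is $h/\eta$ up to an additive 2, unless P = NP. For agents of bounded dimension under Assumption 1, the ratio, the allowance and the amplification can all be brought arbitrarily close to their ideal values at once. The tightening ρ, already present in the deterministic problem, remains.

We do not know whether Proposition 1 holds for all log-concave distributions, nor whether the ratio $h/\eta$ is optimal when the number of resources is fixed.
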